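# Exact Error and Critical Inflation of the Ensemble Kalman Filter in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ensemble Kalman filter learns its gain from $n+1$ simulated states in $\mathbb R^d$ and then reuses these states to learn the next gain. When $d$ is comparable to $n$ the filter overfits, and practitioners compensate by inflating the ensemble. We analyze the square-root filter in this regime, with model noise and arbitrary linear dynamics. Over any fixed number of cycles $t$, we determine both its spread and its true error up to $O(n^{-1/2})$. Both are computed from a convex–concave problem in $2t$ scalars. For time-invariant systems, two scalar equations give the fraction $\bar\beta$ of variance that survives one cycle. We prove that an inflation factor $\rho$ with $\rho\bar\beta>1$ keeps the filter stable for all time. If $\rho\bar\beta<1$, a stable filter can be made to diverge by appending one directly observed coordinate to the state.

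## 1 Introduction and Related Works

The ensemble Kalman filter (EnKF) of Evensen (1994) is a standard method for state estimation in high dimensions. It is also used to learn dynamical systems (Chen et al., 2022) and to train models without gradients (Kovachki and Stuart, 2019). In each cycle it adds synthetic noise to an ensemble of states, fits a linear estimator to them, and applies that estimator to the real observation.

The EnKF is thus a learning algorithm. The spread of the ensemble is its training error, and the distance to the true state is its test error. Overfitting makes the spread too small, so the filter gives too little weight to new data and may diverge. The usual remedy is *inflation* (Anderson and Anderson, 1999), in which the ensemble is given more variance than the model prescribes. The amount is generally tuned empirically.

Existing theory includes large-ensemble limits (Kwiatkowski and Mandel, 2015) and the fluctuations around them (Del Moral et al., 2026). There are also error bounds based on low effective dimension, resampling or localization (Majda and Tong, 2018; Al-Ghattas and Sanz-Alonso, 2024; Al-Ghattas et al., 2024; Cheng et al., 2026). Furrer and Bengtsson (2007) and Sacher and Bartello (2008) expand the sampling error of an update in $1/n$ and derive inflation factors from it. Without model noise, the required ensemble size is governed by the number of unstable directions (González-Tokman and Hunt, 2013). To our knowledge, neither the exact error nor the critical inflation was known for the cycled filter with model noise and $d$ proportional to $n$.

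Exact results in that regime are available for estimators that are fitted once, such as ridge regression (Dobriban and Wager, 2018; Hastie et al., 2022) and the empirical Wiener filter (Wang et al., 2026). They do not cover later cycles, because each update makes all the members dependent. The closest technical work is the deterministic equivalent for information-plus-noise matrices (Hachem et al., 2007, 2013; Dumont et al., 2010), which describes one forecast step. We show how to carry it through the whole filter.

## 2 Problem Setting and Preliminaries

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. The true system is
$$x_t=A_tx_{t-1}+w_t\in\mathbb R^d,\qquad y_t=H_tx_t+v_t .$$
The noises $w_t,v_t$ and the initial error $x_0-m_0$ are centered and mutually uncorrelated, with covariances $Q_t^\star,R_t^\star,E_0$. They need not be Gaussian.

The user chooses inflation factors $\rho_t$, injected noise covariances $Q_t$ and assumed observation covariances $R_t\succ0$. These may differ from the true ones. Put
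$$S_t=H_t^TR_t^{-1}H_t,\qquad S_t^\star=H_t^TR_t^{-1}R_t^\star R_t^{-1}H_t .$$

We represent the $n+1$ members by their mean $m_t$ and a matrix $X\in\mathbb R^{d\times n}$ whose product $XX^T$ is their sample covariance. Starting from a deterministic $X_0^a=X_0$, the square-root EnKF (Bishop et al., 2001) with centered perturbations is
$$X_t^f=\sqrt{\rho_t}\Big(A_tX_{t-1}^a+\frac{Q_t^{1/2}G_t}{\sqrt n}\Big),\qquad X_t^a=X_t^f\Theta_t,\qquad \Theta_t=\big(I+X_t^{fT}S_tX_t^f\big)^{-1/2},\tag{1}$$
$$m_t=A_tm_{t-1}+\Sigma_t^aH_t^TR_t^{-1}(y_t-H_tA_tm_{t-1}).$$
Here $\Sigma_t^f=X_t^fX_t^{fT}$ and $\Sigma_t^a=X_t^aX_t^{aT}$. The $G_t$ are independent standard Gaussian matrices, independent of the true system. A Gaussian initial ensemble is obtained by taking $X_0=0$ and regarding $t=1$ as the initial time.

Given the $G_t$, the covariance $E_t^a$ of the true error $x_t-m_t$ satisfies $E_0^a=E_0$ and
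$$E_t^f=A_tE_{t-1}^aA_t^T+Q_t^\star,\qquad E_t^a=(I-\Sigma_t^aS_t)E_t^f(I-S_t\Sigma_t^a)+\Sigma_t^aS_t^\star\Sigma_t^a .\tag{2}$$

We answer two questions.

> When $d$ is proportional to $n$, what are the spread $\Sigma_t^a$ and the true error $E_t^a$ after $t$ cycles?

> For a given system and ensemble size, which inflation factors keep the filter stable for all time?

For positive semidefinite (PSD) matrices we use
$$F(P,U)=(I+PU)^{-1}P ,$$
which equals $(P^{-1}+U)^{-1}$ when $P$ is invertible. It is PSD, increasing in $P$ and decreasing in $U$. In this notation $\Sigma_t^a=F(\Sigma_t^f,S_t)$.

**Assumptions 1.** There is a constant $L\ge1$ such that:

1. $d\le Ln$, $\ 1\le\rho_t\le L$ and $R_t^\star\preceq LR_t$.
2. The norms of $A_t,Q_t,Q_t^\star,S_t,X_0,E_0$ are at most $L$.

**Our Main Contributions:**

- Theorem 1 gives the spread and the true error for time-varying, non-commuting matrices and any tuning. It allows $d>n$.
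- Theorem 2 gives a sharp criterion for stability that survives the addition of one mode. It holds at a fixed large $n$ over an infinite horizon.
- Corollary 2 puts this criterion in closed form for isotropic systems.

## 3 Main Results

Fix a horizon $t$ and a PSD terminal matrix $U$. For $\beta,\eta\in(0,\infty)^t$, put $z_s=\rho_s\beta_s$. Define a forward and a backward recursion, started from $P_0^a=X_0X_0^T$ and $U_t^a=U$:
$$P_s=z_s\big(A_sP_{s-1}^aA_s^T+\eta_sQ_s\big),\qquad P_s^a=F(P_s,S_s),\tag{3}$$
$$U_s=S_s+U_s^a,\qquad U_{s-1}^a=A_s^TF(z_sU_s,\eta_sQ_s)A_s .\tag{4}$$
These are the recursions of the two-filter smoother (Fraser and Potter, 1969) for a rescaled model. The scalars are selected by the objective
$$\Psi(\beta,\eta)=\mathcal L(\beta,\eta)-\sum_{s=1}^t\big[\log\beta_s+\eta_s(1-\beta_s)\big],$$
$$\mathcal L(\beta,\eta)=\frac1n\sum_{s=1}^t\log\det(I+S_sP_s)+\frac1n\log\det(I+UP_t^a).$$

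**Theorem 1.** *Let Assumptions 1 hold and let $\|U\|\le L$. The function $\Psi$ is convex in $\log\beta$ and concave in $\eta$. It has exactly one critical point, which lies in $(0,1]^{2t}$ and solves*
$$1-\beta_s=\frac{z_s}{n}\operatorname{Tr}\big[Q_sF(U_s,P_s)\big],\qquad 1-\beta_s\eta_s=\frac1n\operatorname{Tr}\big[P_sF(U_s,P_s)\big].\tag{5}$$
*At this point, put*
$$h_0=\frac1n\operatorname{Tr}\big[E_0F(U_0^a,P_0^a)\big],\qquad h_s=\frac1n\operatorname{Tr}\big[Q_s^\star F(U_s,P_s)-S_s^\star F(P_s,U_s)\big].$$
*Starting from $g_0=0$, define by induction on the horizon*
$$\mathcal V_t(U)=h_t+\sum_{s=0}^{t-1}\frac{h_s-g_s}{z_{s+1}\cdots z_t},\qquad g_t=\mathcal V_t(0).\tag{6}$$
*Then there is $C=C(L,t)$ such that, for every $0\preceq M\preceq I$,*
$$\mathbb E\Big|\frac1n\operatorname{Tr}[M\Sigma_t^a]-\frac1n\operatorname{Tr}[MP_t^a]\Big|\le\frac C{\sqrt n},\qquad
\mathbb E\Big|\frac1n\operatorname{Tr}[ME_t^a]-\frac{d}{du}\mathcal V_t(uM)\big|_{u=0}\Big|\le\frac C{\sqrt n},$$
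*where $P_t^a$ is evaluated at the critical point for $U=0$.*

The derivative is computed by differentiating (5), which gives an invertible $2t\times2t$ linear system. The constant $C$ does not depend on the tuning. Minimizing the formula over any family of $(\rho_s,Q_s,R_s)$ satisfying Assumptions 1 therefore gives an error within $2C/\sqrt n$ of the best in that family.

For one cycle we recover a generalization gap of the kind familiar from ridge regression.

**Corollary 1.** *Let $t=1$, $X_0=0$, $E_0=0$, $\rho=1$, $Q=Q^\star$ and $R=R^\star$. Let $P=\beta Q$, where $\beta>0$ solves $1-\beta=\frac1n\operatorname{Tr}[SP(I+SP)^{-1}]$. Then*
$$\frac1n\mathbb E\operatorname{Tr}\big[M(E_1^a-\Sigma_1^a)\big]=\frac{1-\beta^2}{\beta}\cdot\frac{\operatorname{Tr}[MP(I+SP)^{-2}]}{\beta n+\operatorname{Tr}[SP(I+SP)^{-2}]}+O(n^{-1/2}).$$

We now turn to long horizons.

**Assumptions 2.** Assumptions 1 hold, the system and the tuning are time-invariant, and for some integer $\ell\le L$,
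$$\sum_{j=0}^{\ell}(A^j)^TSA^j\succeq I/L,\qquad \sum_{j=0}^{\ell}A^jQ(A^j)^T\succeq I/L .$$

A *stationary solution* consists of $\bar\beta,\bar\eta\in(0,1]$ and PSD matrices $\bar P,\bar U$ that solve (3)–(5) with no dependence on $s$. With $\bar z=\rho\bar\beta$, this means
$$\bar P=\bar z\big(AF(\bar P,S)A^T+\bar\eta Q\big),\qquad \bar U=S+A^TF(\bar z\bar U,\bar\eta Q)A,\tag{7}$$
$$\bar\eta=1-\frac{d_{\rm old}}n,\qquad \bar\beta=1-\frac{d_{\rm new}}{n-d_{\rm old}},\tag{8}$$
where
$$d_{\rm new}=\bar z\bar\eta\operatorname{Tr}[QF(\bar U,\bar P)],\qquad d_{\rm old}+d_{\rm new}=\operatorname{Tr}[\bar PF(\bar U,\bar P)]\le d .$$
The sum is the effective number of directions resolved by present and future observations. Of these, $d_{\rm old}$ are inherited from earlier cycles and $d_{\rm new}$ come from fresh noise. A stationary solution with $\bar\beta,\bar\eta\ge1-d/n$ exists whenever $d<n$ (Appendix B). Corollary 2 gives examples with $d>n$.

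Errors are propagated by $J_t=(I-\Sigma_t^aS)A$. For $\theta<1$, call the filter *$(C,\theta)$-stable* if
$$\mathbb E|J_t\cdots J_1e|^2\le C(1+\|X_0\|)^C\,\theta^t|e|^2\qquad\text{for all }t,\ X_0,\ e .$$
The *$(\lambda,q)$-extension* of the system appends an independent scalar coordinate. It has multiplier $\lambda$ and model noise variance $q>0$, and it is observed with unit noise. Thus $A,Q,S$ become $\operatorname{diag}(A,\lambda)$, $\operatorname{diag}(Q,q)$ and $\operatorname{diag}(S,1)$. The exact Kalman filter is stable on every such extension.

**Theorem 2.** *Let Assumptions 2 hold, suppose there is a stationary solution with $\bar\beta,\bar\eta\ge1/L$, and let $\varepsilon\in(0,1)$.*

1. *Suppose $\rho\bar\beta\ge1+\varepsilon$. There are $C,\theta,n_0$, depending only on $L$ and $\varepsilon$, such that for $n\ge n_0$ the filter is $(C,\theta)$-stable and $\sup_t\mathbb E\operatorname{Tr}E_t^a\le Cd$. The same holds for every $(\lambda,q)$-extension, with constants that also depend on $\lambda$ and $q$.*
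2. *Suppose $\rho\bar\beta\le1-\varepsilon$ and the filter is $(C,\theta)$-stable. There are $\lambda,q,T,n_0$, depending only on $L,\varepsilon,C,\theta$, such that for $n\ge n_0$ the filter diverges on the $(\lambda,q)$-extension. Specifically, if $X_0=0$ and $e$ is the new coordinate vector, then $\mathbb E|J_{kT}\cdots J_1e|^2\ge2^k$ for all $k$.*

The critical inflation factors are therefore the solutions of
$$\rho_c=\frac{n-d_{\rm old}}{n-d_{\rm old}-d_{\rm new}} .$$
At criticality $\bar z=1$. The two counts then come from the ordinary Kalman smoother with model noise $\bar\eta Q$, and only the scalar equation for $\bar\eta$ remains.

**Corollary 2.** *Let $A=aO$ with $O$ orthogonal and $a>0$. Let $Q=qI$, $S=I/r$, $d/n=\gamma$ and $\rho>1$. Assume that $\gamma<1$, or that $\gamma>1$ and $a\le1$. Put*
$$D_1=\frac{\gamma q\rho}{r(\rho-1)},\qquad \sigma_1=\sqrt{D_1^2+4a^2}-1-a^2 .$$
*There is a stationary solution whose scalars depend only on $a,q/r,\gamma,\rho$. It satisfies $\rho\bar\beta>1$ if $\sigma_1\le0$ or*
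$$\gamma\Big(D_1+a^2-1+\frac{\rho+1}{\rho-1}\,\sigma_1\Big)<2D_1 .\tag{9}$$
*It satisfies $\rho\bar\beta<1$ if $\sigma_1>0$ and the opposite strict inequality holds.*

**Remark 1.** For energy-conserving dynamics ($a=1$) there is a phase transition at $n=d/2$. If $\gamma\ge2$, no inflation satisfies (9). If $\gamma<2$ and $\gamma\ne1$, then as $q/r\to0$ the critical factor obeys
$$\rho_c-1\sim\gamma\sqrt{\frac{q/r}{4-2\gamma}} .$$
For example, $\gamma=1/2$ and $q/r=0.01$ give $\rho_c\approx1.03$.

## 4 Proof Technique and Sketches

We do not track the law of the ensemble. Instead we fix a test function $F(U,\Sigma_t^a)$ and move it backward in time.

An analysis step replaces $U$ by $U+S$, and this is exact. In a forecast step we average over the newest matrix $G_s$ only. Inside the resolvent, this replaces $\Sigma_s^f$ by $z_s(A_s\Sigma_{s-1}^aA_s^T+\eta_sQ_s)$. By the Woodbury identity, the result is an affine function of a test function of the same type at time $s-1$. Each cycle thus introduces two scalars, and their consistency conditions are (5).

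**Sketch of the proof of Theorem 1.** We apply the same backward pass to the weighted error $\operatorname{Tr}[F(U,\Sigma_t^a)E_t^a]$. Each cycle adds a noise term, subtracts an innovation term that does not depend on $U$, and divides the inherited error by $z_s$. This gives (6). Differentiating at $U=0$ removes the weight, as in the analysis of ridge regression.

**Sketch of the proof of Theorem 2.** Comparing saddle points shows that $z_1\cdots z_T=\bar z^{\,T}e^{O(\sqrt T)}$, uniformly over bounded initial ensembles. If $\bar z>1$, the weighted error therefore contracts over a block of cycles. (A Mahalanobis error also serves as a Lyapunov function in Majda and Tong, 2018.) If $\bar z<1$, the transforms $\sqrt\rho\,\Theta_s$ contract every row of the ensemble. The filter then assigns almost no variance to a weakly forced unstable coordinate and fails to correct it.

## 5 Conclusion and Future Directions

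We determined the training and test errors of the square-root EnKF in the proportional regime, together with the inflation needed for stability that survives an added mode.

Several questions remain. The constant in Theorem 1 depends on the horizon. Theorem 2 requires a stationary solution with $\bar\beta,\bar\eta$ bounded away from zero, and for $d\ge n$ this must be checked. When $\rho\bar\beta<1$ the original system may still be tracked, and its own rate of error growth is not determined here. Perturbed observations, localization and nonlinear dynamics are not covered.

## Appendix A. Proof of Theorems 1 and 2: common part

Until the end of A.1, constants depend only on $L$ and $t$. For matrices, $O(\cdot)$ refers to the operator norm. We write $\mathbb E_s$ for expectation conditional on $G_1,\dots,G_{s-1}$. The moment and variance bounds used below are proved in A.3.

**Lemma 1.** *Let $P,S,U,Q$ be PSD and let $z,\eta>0$.*

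*(a) We have $F(U,P)=U-UF(P,U)U$ and $F(F(P,S),U)=F(P,S+U)$. Also,*
$$\det(I+(S+U)P)=\det(I+SP)\det(I+UF(P,S)).$$

*(b) With $P^a=F(P,S)$,*
$$P^aF(U,P^a)P^a=F(P,S)-F(P,S+U),$$
$$(I-SP^a)F(U,P^a)(I-P^aS)=F(S+U,P)-F(S,P).$$

*(c) With $P'=z(APA^T+\eta Q)$ and $U'=A^TF(zU,\eta Q)A$,*
$$\det(I+UP')=\det(I+z\eta UQ)\det(I+U'P),\qquad zA^TF(U,P')A=F(U',P),$$
$$U^{1/2}F(P',U)U^{1/2}=Z_0+ZF(P,U')Z^T,$$
*where $Z_0$ and $Z$ do not depend on $P$, and $Z^TZ\preceq U'$.*

*Proof.* By continuity we may take $P$ invertible. Part (a) follows from $F(P,U)=(P^{-1}+U)^{-1}$ and the Woodbury identity. It implies the first identity in (b). Multiplying that identity by $P^{-1}$ on both sides gives the second, because $I-P^aS=P^aP^{-1}$.

For (c), put $\Gamma=I+z\eta U^{1/2}QU^{1/2}$ and $B=\sqrt z\,U^{1/2}A$. Then $U'=B^T\Gamma^{-1}B$ and $I+U^{1/2}P'U^{1/2}=\Gamma+BPB^T$. This gives the determinant formula. The other two formulas follow from
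$$(\Gamma+BPB^T)^{-1}=\Gamma^{-1}-\Gamma^{-1}BF(P,U')B^T\Gamma^{-1},$$
with $Z_0=I-\Gamma^{-1}$ and $Z=\Gamma^{-1}B$. ∎

Put $\zeta=\log\beta$. By Lemma 1(a,c), the terms of $\mathcal L$ from time $s$ onward add up to $\frac1n\log\det(I+U_sP_s)$ plus a function of the scalars after time $s$. Hence
$$\partial_{\zeta_s}\Psi=\frac1n\operatorname{Tr}[P_sF(U_s,P_s)]-1+\beta_s\eta_s,\qquad \partial_{\eta_s}\Psi=\frac{z_s}n\operatorname{Tr}[Q_sF(U_s,P_s)]-1+\beta_s .\tag{10}$$
So the critical points are the solutions of (5). For the same reason, $\mathcal L$ depends on $P_0^a$ only through the *initial term* $\frac1n\log\det(I+U_0^aP_0^a)$.

Combining the two equations in (5) with Lemma 1(c) gives
$$1-\eta_s=\frac1n\operatorname{Tr}\big[U_{s-1}^aF(P_{s-1}^a,U_{s-1}^a)\big].$$
Since $F(P_s^a,U_s^a)=F(P_s,U_s)$ and $U_s^a\preceq U_s$, every critical point satisfies
$$\beta_s\le1,\qquad 1-d/n\le\eta_s\le1,\qquad \eta_{s+1}\ge\beta_s\eta_s .\tag{11}$$

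**Lemma 2.** *For any PSD $P_0^a$, the function $\mathcal L$ is convex in $\zeta$, and concave and nondecreasing in $\eta$. On any box $[c,1/c]^{2t}$, the inverse Hessian of $\Psi$ is bounded in terms of $c,L,t,\|P_0^a\|$. In particular, $\Psi$ has at most one critical point.*

*Proof.* Consider the Gaussian model
$$\xi_s=\sqrt{z_s}\big(A_s\xi_{s-1}+\sqrt{\eta_s}\,Q_s^{1/2}\omega_s\big),\qquad \xi_0\sim\mathcal N(0,P_0^a),$$
with standard Gaussian $\omega_s$. Observe $S_s^{1/2}\xi_s$ for $s\le t$, and also $U^{1/2}\xi_t$, all with unit noise. By the chain rule, $n\mathcal L$ is the log-determinant of the covariance of these observations.

Let $a_s=z_1\cdots z_s$ and $a_0=1$. Let $D$ be block diagonal, equal to $a_sI$ on the observations made at time $s$. Then
$$n\mathcal L=\log\det\Omega,\qquad \Omega=I+D^{1/2}N_0D^{1/2}+\sum_{r=1}^t\eta_rY_r,\qquad Y_r=\frac{D^{1/2}N_rD^{1/2}}{a_{r-1}} .\tag{12}$$
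The matrices $N_r$ are bounded, PSD, of rank at most $d$, and independent of $(\beta,\eta)$. Concavity and monotonicity in $\eta$ follow. By the Cauchy–Binet formula, $\det\Omega$ is a polynomial with nonnegative coefficients in the variables $a_s$ and $\eta_r/a_{r-1}$. Its logarithm is therefore convex in $\zeta$.

On the box the Hessian is bounded, and $\Psi_{\zeta\zeta}\succeq\operatorname{diag}(\beta_s\eta_s)\succeq c^2I$. For $v\in\mathbb R^t$, let $Y_v=\sum_rv_rY_r$. Then
$$-v^T\Psi_{\eta\eta}v=\frac1n\|\Omega^{-1/2}Y_v\Omega^{-1/2}\|_F^2\ge\frac{\|Y_v\|_F^2}{Cn}.$$
Next differentiate $v^T\nabla_\eta\mathcal L=\frac1n\operatorname{Tr}[\Omega^{-1}Y_v]$ in $\zeta_s$. A derivative that falls on $\Omega^{-1}$ or on $D$ contributes $O(\|Y_v\|_F/\sqrt n)$. The remaining derivatives fall on the factors $1/a_{r-1}$ with $r>s$. Thus
$$(\Psi_{\zeta\eta}v)_s=\beta_sv_s-\sum_{r>s}v_r\,\partial_{\eta_r}\mathcal L+O\big(\|Y_v\|_F/\sqrt n\big).$$
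The explicit part is triangular, with bounded entries and with diagonal at least $c$. Hence
$$|v|^2\le C\big(|\Psi_{\zeta\eta}v|^2-v^T\Psi_{\eta\eta}v\big).$$
So the Schur complement $\Psi_{\eta\eta}-\Psi_{\eta\zeta}\Psi_{\zeta\zeta}^{-1}\Psi_{\zeta\eta}$ is at most $-I/C$, which bounds the inverse Hessian.

Finally, the critical points of a convex–concave function form a convex set. They are isolated here, so there is at most one. ∎

We now construct an approximate critical point from the filter itself. Start at $U_t^a=U$ and go backward. Given the deterministic matrix $U_s$, define $\beta_s$ and $\eta_s$ by
$$\frac1{\beta_s}-1=\frac{\rho_s}n\mathbb E\operatorname{Tr}\big[Q_sF(U_s,\Sigma_s^f)\big],\qquad \beta_s\eta_s=\frac1n\mathbb E\operatorname{Tr}\big(I+X_s^{fT}U_sX_s^f\big)^{-1},\tag{13}$$
and then define $U_{s-1}^a$ by (4). Since $\beta_s\le1$, every $U_s$ is bounded. Since also $\mathbb E\|X_s^f\|^2\le C$, the scalars (13) lie in a fixed box $[c,1/c]^{2t}$.

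Lemmas 3 and 4 use these scalars. Lemma 3 is the information-plus-noise equivalent cited in Section 1. We include its proof in the form we need.

**Lemma 3.** *Let $\tilde P_s=z_s(A_s\Sigma_{s-1}^aA_s^T+\eta_sQ_s)$. Up to errors $\Delta$ with $\mathbb E\|\Delta\|^2\le C/n^2$,*
$$\mathbb E_s\big(I+U_s^{1/2}\Sigma_s^fU_s^{1/2}\big)^{-1}=\big(I+U_s^{1/2}\tilde P_sU_s^{1/2}\big)^{-1},\tag{14}$$
$$\mathbb E_s\big(I+X_s^{fT}U_sX_s^f\big)^{-1}=\beta_s\big(I+X_{s-1}^{aT}U_{s-1}^aX_{s-1}^a\big)^{-1},\tag{15}$$
$$A_s^T\,\mathbb E_sF(U_s,\Sigma_s^f)\,A_s=z_s^{-1}F(U_{s-1}^a,\Sigma_{s-1}^a).\tag{16}$$

*Proof.* Write $U_s^{1/2}X_s^f=B+W$, where $B=\sqrt{\rho_s}\,U_s^{1/2}A_sX_{s-1}^a$. The columns of $W$ are independent with law $\mathcal N(0,\tilde Q/n)$, where $\tilde Q=\rho_sU_s^{1/2}Q_sU_s^{1/2}$. Put
$$\mathbf B=\begin{pmatrix}I&B\\-B^T&I\end{pmatrix},\qquad \mathbf W=\begin{pmatrix}0&W\\-W^T&0\end{pmatrix},\qquad \mathbf R=(\mathbf B+\mathbf W)^{-1}.$$
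The symmetric part of $\mathbf B+\mathbf W$ is $I$, so $\|\mathbf R\|\le1$. The diagonal blocks of $\mathbf R$ are the two resolvents in (14) and (15).

Let $\mathbf W'$ be an independent copy of $\mathbf W$. Gaussian integration by parts gives $\mathbb E_s[\mathbf W\mathbf R]=-\mathbb E_s[\mathbf W'\mathbf R\mathbf W'\mathbf R]$. Averaging over $\mathbf W'$ alone,
$$-\mathbb E'[\mathbf W'\mathbf R\mathbf W']=\frac1n\begin{pmatrix}\operatorname{Tr}[\mathbf R_{22}]\,\tilde Q&-\tilde Q\mathbf R_{21}^T\\-\mathbf R_{12}^T\tilde Q&\operatorname{Tr}[\tilde Q\mathbf R_{11}]\,I\end{pmatrix}.$$
The off-diagonal blocks are $O(1/n)$. The two normalized traces have the means given in (13) and variances $O(n^{-2})$. The identity $(\mathbf B+\mathbf W)\mathbf R=I$ therefore yields
$$\begin{pmatrix}I+\beta_s\eta_s\tilde Q&B\\-B^T&\beta_s^{-1}I\end{pmatrix}\mathbb E_s\mathbf R=I+\Delta .$$
The block matrix has symmetric part at least $I$, so its inverse has norm at most one. The diagonal blocks of this inverse are the right sides of (14) and (15). Finally, (16) follows from (14) and Lemma 1(c). ∎

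**Lemma 4.** *For every $s\le t$,*
$$U_s^{1/2}\big(\mathbb EF(\Sigma_s^f,U_s)-F(P_s,U_s)\big)U_s^{1/2}=O(1/n).\tag{17}$$
*Moreover, $\Psi$ has a critical point in a fixed box, within $O(1/n)$ of the scalars (13).*

*Proof.* We have $U^{1/2}F(P,U)U^{1/2}=I-(I+U^{1/2}PU^{1/2})^{-1}$. By (14) and Lemma 1(c), the left side of (17) equals
$$Z\big(\mathbb EF(\Sigma_{s-1}^a,U_{s-1}^a)-F(P_{s-1}^a,U_{s-1}^a)\big)Z^T+O(1/n).$$
The bracket vanishes for $s=1$. For $s>1$, Lemma 1(a) turns it into $\mathbb EF(\Sigma_{s-1}^f,U_{s-1})-F(P_{s-1},U_{s-1})$. Since $Z^TZ\preceq U_{s-1}$, we can write $Z=Z'U_{s-1}^{1/2}$ with $\|Z'\|\le1$. Induction proves (17).

By Lemma 1(a), it follows that $\mathbb EF(U_s,\Sigma_s^f)=F(U_s,P_s)+O(1/n)$. We also have
$$\operatorname{Tr}(I_n+X^TUX)^{-1}=n-\operatorname{Tr}[UF(XX^T,U)].$$
Substituting these facts into (13) shows that the gradient (10) is $O(1/n)$. The third derivatives of $\Psi$ are bounded on boxes. For $n\ge n_0(L,t)$, Lemma 2 and the inverse function theorem thus give a critical point within $O(1/n)$.

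For smaller $n$, replace every matrix by its Kronecker product with $I_k$, and $n$ by $kn$. This does not change $\Psi$, so a critical point in the fixed box exists for every $n$. The distance bound then holds after enlarging the constant. ∎

### A.1 End of the proof of Theorem 1

The claims about $\Psi$ follow from Lemmas 2 and 4 and from (11). For a deterministic PSD matrix $V$, define
$$v_s(V)=\frac1n\mathbb E\operatorname{Tr}\big[F(S_s+V,\Sigma_s^f)E_s^f-S_s^\star F(\Sigma_s^f,S_s+V)\big].$$
Equation (2) and Lemma 1(b) give the exact identity
$$v_s(V)-v_s(0)=\frac1n\mathbb E\operatorname{Tr}\big[F(V,\Sigma_s^a)E_s^a\big].\tag{18}$$

Take $V=U_s^a$ in the definition of $v_s$ and expand $E_s^f=Q_s^\star+A_sE_{s-1}^aA_s^T$. The terms containing $Q_s^\star$ and $S_s^\star$ add up to $h_s+O(1/n)$. This uses (17) and $S_s^\star\preceq LS_s\preceq LU_s$. The matrix $E_{s-1}^a$ depends only on $G_1,\dots,G_{s-1}$, so (16) and the Cauchy–Schwarz inequality apply to the remaining term. Using (18) at time $s-1$, we obtain
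$$v_s(U_s^a)=h_s+\frac{v_{s-1}(U_{s-1}^a)-v_{s-1}(0)}{z_s}+O(1/n),$$
where the numerator is $h_0$ when $s=1$. By Lemma 4, replacing the scalars (13) by the critical point costs $O(1/n)$. Unrolling the recursion and using induction on the horizon gives
$$v_t(U)=\mathcal V_t(U)+O(1/n).\tag{19}$$

Now let $U=uM$ with $0\le u\le1$. By Lemma 2 and the implicit function theorem, the critical point and $\mathcal V_t(uM)$ have two bounded derivatives in $u$. Also, $\|F(uM,\Sigma_t^a)-uM\|\le u^2\|\Sigma_t^a\|$. So (18) and (19) give
$$\frac1n\mathbb E\operatorname{Tr}[ME_t^a]=\frac d{du}\mathcal V_t(uM)\big|_{u=0}+O\Big(u+\frac1{nu}\Big).$$

For the spread, note that $uM\preceq U_t$. By (17) and Lemma 1(a),
$$\frac un\mathbb E\operatorname{Tr}\big[MF(\Sigma_t^a,uM)\big]=\frac un\operatorname{Tr}\big[MF(P_t^a,uM)\big]+O(1/n).$$
Divide by $u$. Replacing $F(\cdot,uM)$ by its first argument, and the critical point by its value at $u=0$, costs $O(u)$.

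The choice $u=n^{-1/2}$ proves both estimates for the expectations. The variance bounds in A.3 complete the proof. ∎

### A.2 End of the proof of Theorem 2

Here the horizon is $T$. Constants $C,c$ do not depend on $T$ or $n$, whereas $C_T$ may depend on $T$. We take $T$ large and then $n\ge n_0(T)$.

The argument uses the scalar equations (8) only up to an error $O(1/n)$. For a $(\lambda,q)$-extension we keep $\bar\beta,\bar\eta$ and append the scalar solutions of (7) to $\bar P$ and $\bar U$. This changes $d_{\rm old}$ and $d_{\rm new}$ by at most one. The proof of part 1 therefore covers the extensions too.

**Step 1: Riccati bounds.** The following facts are classical (Jazwinski, 1970, Chapter 7). Assume $z_s\le\rho$ for all $s$.

- **(R1)** If all $\eta_s\le1$, then $\|P_s^a\|\le C$ for $s>\ell$. If $P_0^a$ is bounded, this holds for all $s$.
- **(R2)** If $\eta_{s+1},\dots,\eta_{s+\ell+1}\ge c$, then $\|U_s^a\|\le C$.
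- **(R3)** The matrices $\bar P$, $F(\bar P,S)$ and $\bar U$ lie between $cI$ and $CI$.

For (R1), monotonicity lets us take $z_s=\rho$ and $\eta_s=1$. Then $P_s^a$ is a Kalman error covariance. It is at most the error covariance of least squares applied to the last $\ell+1$ observations, which is bounded by observability.

For (R2), the matrices $F(z_sU_s,\eta_sQ)$ obey the same recursion in reversed time, with $A^T$ in place of $A$ and the roles of $S$ and $Q$ exchanged.

These two facts give the upper bounds in (R3). Consequently $F(\bar P,S)\succeq c\bar P$, and so $\bar P\succeq c(A\bar PA^T+Q)$. Iterating $\ell+1$ times gives $\bar P\succeq cI$. The argument for $\bar U$ is the same.

**Step 2: long horizons.**

**Lemma 5.** *Let $\|X_0\|$ be bounded by a constant and let $0\preceq U\preceq I$. At the critical point for horizon $T$,*
$$\Big|\sum_{s=1}^T\log\frac{z_s}{\bar z}\Big|\le C\sqrt T,\qquad \|U_0^a\|\le C .$$

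*Proof.* Let $\Psi^\circ$ be the objective with initial matrix $F(\bar P,S)$ and terminal matrix $\bar U-S$. We also write $\bar\beta,\bar\eta$ for the constant sequences. At $(\bar\beta,\bar\eta)$ the gradient of $\Psi^\circ$ is $O(1/n)$. Its value there is $T\psi+O(1)$, where
$$\psi=\frac1n\log\det(I+S\bar P)-\log\bar\beta-\bar\eta(1-\bar\beta).$$

For all $\beta,\eta\in(0,1]^T$ we claim that
$$\Psi(\beta,\eta)\le\Psi^\circ(\beta,\eta)+C,\qquad \Psi(\beta,\bar\eta)\ge\Psi^\circ(\beta,\bar\eta)-C .\tag{20}$$
Changing the terminal matrix costs $O(1)$ by (R1), so it remains to compare the initial terms. The first inequality follows from $P_0^a\preceq CF(\bar P,S)$, which holds by (R3). For the second, $U_0^a$ is bounded by (R2), so both initial terms lie in $[0,C]$.

Let $(\beta,\eta)$ now be the critical point of $\Psi$, and put $\delta_s=\log(\beta_s/\bar\beta)$. We apply, in order, the convexity of $\mathcal L$ in $\zeta$, the saddle property, and concavity in $\eta$. Together with (20), they give
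$$T\psi-C+\bar\beta\bar\eta\sum_s\big(e^{\delta_s}-1-\delta_s\big)\le\Psi(\beta,\bar\eta)\le\Psi(\bar\beta,\eta)\le T\psi+C .\tag{21}$$
The gradient terms are $O(C_T/n)$ and have been absorbed into $C$. It follows that $|\delta_s|\le C$ and $\sum_s\delta_s^2\le C$. The Cauchy–Schwarz inequality gives the first claim.

We next find constants $\kappa>0$ and $T_0$ such that $\eta_s\ge\kappa$ for some $s\le T_0$. If $d\le n/2$, this follows from (11). Otherwise, controllability gives $\operatorname{Tr}Q\ge cd$, and (R3) then gives $1-\bar\beta\ge c$.

Suppose that $\eta_s<\kappa\le\bar\eta/2$ for all $s\le T_0$. Split the sums in $\Psi(\bar\beta,\eta)$ at $T_0$. By (R1), (20) and concavity, the later part is at most $(T-T_0)\psi+C$. By monotonicity of $\mathcal L$ and (20), the earlier part is at most
$$\Psi^\circ_{T_0}(\bar\beta,\kappa)+\kappa T_0+C,$$
where $\Psi^\circ_{T_0}$ has horizon $T_0$ and $\kappa$ stands for a constant sequence.

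Let $\varphi(y)$ be the $\mathcal L$ part of $\Psi^\circ_{T_0}(\bar\beta,y)$. By (12),
$$\varphi(y)=\text{const}+\frac1n\sum_{i=1}^{dT_0}\log(1+y\mu_i)$$
for some $\mu_i\ge0$. Also, $\varphi'(\bar\eta)=T_0(1-\bar\beta+O(1/n))$. For $y\le\bar\eta$, Cauchy–Schwarz gives
$$-\varphi''(y)\ge\frac{n}{dT_0}\varphi'(y)^2\ge cT_0 .$$
Thus $\Psi^\circ_{T_0}(\bar\beta,\kappa)\le T_0\psi+C-c'T_0$, with $c'$ independent of $\kappa$. Altogether,
$$\Psi(\bar\beta,\eta)\le T\psi+C-(c'-\kappa)T_0 .$$
For small $\kappa$ and large $T_0$, this contradicts (21).

So $\eta_s\ge\kappa$ for some $s\le T_0$. All the $\beta_r$ are at least $c$, so (11) gives $\eta_s,\dots,\eta_{s+\ell}\ge c$. By (R2), $U_{s-1}^a$ is bounded. At most $T_0$ further steps of (4) bound $U_0^a$. ∎

**Step 3: bounds over one block.** Let $\omega=\max_{s\le T}\|G_s\|/\sqrt n$. We claim that
$$\|X_s^a\|\le C\Big(1+\max_{s-\ell<r\le s}\|G_r\|/\sqrt n\Big)\qquad\text{for }s>\ell\text{ and every }X_0 .\tag{22}$$
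For $0\le j\le\ell$, put $B_j=X_{s-\ell+j}^a\Theta_{s-\ell+j+1}\cdots\Theta_s$. The $\Theta_r$ are contractions and $\|S^{1/2}X_r^a\|\le1$, so $\|S^{1/2}B_j\|\le1$. By (1),
$$\|B_j-\sqrt\rho\,AB_{j-1}\|\le C\|G_{s-\ell+j}\|/\sqrt n .$$
Hence every $\|S^{1/2}A^jB_0\|$ is bounded by the right side of (22). Observability bounds $B_0$, and therefore $B_\ell=X_s^a$.

Let $e_s=J_s\cdots J_1e$. Since $\|J_s\|\le C(1+\|X_s^a\|^2)$, (22) gives
$$|e_s|^2\le C_T(1+\|X_0\|)^{4\ell}(1+\omega)^{4T}|e|^2\qquad(s\le T).\tag{23}$$
Let $\mathcal G$ be the event $\omega\le2(1+\sqrt L)$. Its complement has probability at most $Te^{-cn}$. By (22), there is $L_1=L_1(L)$ such that $\|X_T^a\|\le L_1-1$ on $\mathcal G$.

Assume now that $\|X_0\|\le L_1$, and use the scalars (13). Lemma 1(b) gives
$$e_s^TF(U_s^a,\Sigma_s^a)e_s\le(Ae_{s-1})^TF(U_s,\Sigma_s^f)(Ae_{s-1}).$$
Take $U=I$, apply (16), and iterate. Lemmas 4 and 5 then give
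$$\mathbb E\big[e_T^T(I+\Sigma_T^a)^{-1}e_T\big]\le\big(C\bar z^{-T}e^{C\sqrt T}+C_T/n\big)|e|^2 .\tag{24}$$

Next, (1) gives
$$\Theta_s\big(I+X_s^{aT}U_s^aX_s^a\big)^{-1}\Theta_s=\big(I+X_s^{fT}U_sX_s^f\big)^{-1}.$$
Take $U=0$, apply (15), and iterate. With $\Theta=\Theta_1\cdots\Theta_T$, we get
$$\mathbb E[\Theta\Theta^T]=\beta_1\cdots\beta_T\big(I+X_0^TU_0^aX_0\big)^{-1}+O(C_T/n).$$
By Lemmas 4 and 5, every row vector $b\in\mathbb R^n$ therefore satisfies
$$\rho^T\,\mathbb E|b\Theta|^2\le\big(\bar z^{\,T}e^{C\sqrt T}+C_T/n\big)|b|^2 .\tag{25}$$

**Step 4: proof of part 1.** By (24), we can choose $T$ and then $n_0$ so that
$$\mathbb E\big[|e_T|^2\mathbf 1_{\mathcal G}\big]\le|e|^2/4\qquad\text{whenever }\|X_0\|\le L_1 .$$
Define $\chi(X)=1$ if $\|X\|\le L_1$, and $\chi(X)=\Lambda(1+\|X\|)^{4\ell}$ otherwise. We claim that, for suitable $\Lambda\ge1$ and every $X_0$,
$$\mathbb E\big[\chi(X_T^a)|e_T|^2\big]\le\tfrac12\chi(X_0)|e|^2 .\tag{26}$$
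By (22) and (23), the complement of $\mathcal G$ contributes at most $C_T\Lambda e^{-cn}(1+\|X_0\|)^{4\ell}|e|^2$. The event $\mathcal G$ contributes at most $|e|^2/4$ if $\|X_0\|\le L_1$, and at most $C_T(1+\|X_0\|)^{4\ell}|e|^2$ otherwise. Taking $\Lambda=4C_T$ and then $n$ large proves (26).

Iterating (26) by the Markov property, with (23) for the last incomplete block, proves stability.

Finally, (2) reads $E_t^a=J_tE_{t-1}^aJ_t^T+\Xi_t$, where $\Xi_t$ is a PSD function of $X_t^a$ with $\|\Xi_t\|\le C(1+\|X_t^a\|)^4$. By (22), each moment of $\|X_t^a\|$ is bounded uniformly in $t$. Unrolling the recursion and applying stability from each time $s$ gives
$$\mathbb E\operatorname{Tr}E_t^a\le Cd\sum_{s\le t}\theta^{t-s},$$
which is at most a constant times $d$.

**Step 5: proof of part 2.** Take $\lambda=1+\varepsilon/4$, so that $\lambda^2\bar z\le1-\varepsilon/2$. Choose $T$ large, with $\lambda^T\ge3$, and then $n$ large. Run the original filter from any $X_0$ with $\|X_0\|\le L_1$. For fixed $b$ and $e$, the following hold together with probability at least $1/2$:
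$$\mathcal G,\qquad (\sqrt\rho\,\lambda)^T|b\Theta|\le|b|/2,\qquad |J_T\cdots J_1e|\le|e| .\tag{27}$$
This follows from (25), the assumed stability and Markov's inequality. We include in $\mathcal G$ the requirement that the additional rows of the $G_s$ in the extension have length at most $2\sqrt n$.

Let $\delta>0$ be small and put $q=\delta^4$. Suppose the extended filter starts a block with ensemble $\binom{X_0}{b}$ and error $\binom ef$, where
$$\|X_0\|\le L_1,\qquad |b|\le\delta,\qquad |e|\le|f| .\tag{28}$$
Couple it with the original filter by using the same noise. On $\mathcal G$, the last row of the ensemble has length $O(C_T\delta)$ throughout the block. This row enters $\Theta_s$ quadratically. By induction on $s$, the transforms and the first $d$ rows differ from those of the original filter by $O(C_T\delta^2)$.

It follows that the last row at the end of the block is
$$(\sqrt\rho\,\lambda)^Tb\Theta+O(C_T\delta^2),$$
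and that the error propagator of the block is
$$\operatorname{diag}(J_T\cdots J_1,\lambda^T)+O(C_T\delta).$$
For small $\delta$, on the event (27), the new error $\binom{e'}{f'}$ thus satisfies
$$|e'|\le2|f|\le(\lambda^T-1)|f|\le|f'| .$$
All three conditions in (28) then hold again.

Start from a zero ensemble with $e=0$ and $f=1$. With probability at least $2^{-k}$, the event (27) occurs in each of the first $k$ blocks. The squared error is then at least $4^k$, so its expectation is at least $2^k$. ∎

### A.3 Proof of Concentration

Fix the horizon $t$ and let $\omega=\max_{s\le t}\|G_s\|/\sqrt n$. By (1) and (2), the norms of $X_s^f,X_s^a,E_s^f,E_s^a$ are bounded by polynomials in $\omega$. The Gaussian bound
$$\mathbb P\big(\|G_s\|>\sqrt d+\sqrt n+u\big)\le e^{-u^2/2}$$
shows that each moment of these norms is bounded. It also shows that the event $\omega>2(1+\sqrt L)$ has probability at most $te^{-cn}$.

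Let $f$ be one of the normalized traces in (13), or $\frac1n\operatorname{Tr}[M\Sigma_t^a]$, or $\frac1n\operatorname{Tr}[ME_t^a]$. On the set $\{\omega\le2(1+\sqrt L)\}$, all the matrices involved are bounded. They are built from sums, products, and the maps $Y\mapsto(I+Y)^{-1}$ and $Y\mapsto(I+Y)^{-1/2}$ on PSD matrices. They are therefore $C$-Lipschitz functions of $(G_s/\sqrt n)_{s\le t}$ in the Frobenius norm.

Since $|\operatorname{Tr}Y|\le C\sqrt n\|Y\|_F$, the function $f$ is $(C/n)$-Lipschitz in $(G_s)_{s\le t}$ on this set. Extend it to a bounded function on the whole space with the same Lipschitz constant. The Gaussian Poincaré inequality bounds the variance of the extension by $C/n^2$. The extension differs from $f$ by an exponentially small amount in $L^2$. Hence $\operatorname{Var}f\le C/n^2$. ∎

## Appendix B. Proof of the Corollaries

**Existence of a stationary solution for $d<n$.** By observability and controllability, the Riccati equations (7) have unique PSD solutions for all $\bar\beta,\bar\eta>0$. These solutions are locally bounded, so they depend continuously on $(\bar\beta,\bar\eta)$. We have $d_{\rm old},d_{\rm new}\ge0$ and $d_{\rm old}+d_{\rm new}\le d$. The right sides of (8) therefore map $[1-d/n,1]^2$ continuously into itself, and Brouwer's theorem gives a solution.

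**Corollary 1.** Here $P_0^a=0$, so $\eta_1=1$ and $h_0=0$. For $U=uM$, equation (5) becomes
$$1-\beta=\frac1n\operatorname{Tr}\big[(S+uM)F(P,S+uM)\big],\qquad P=\beta Q .$$
Consequently,
$$\mathcal V_1(uM)=\frac1\beta+\beta-2+\frac un\operatorname{Tr}\big[MF(P,S+uM)\big].$$
Differentiating the first equation at $u=0$ gives
$$\beta'=-\frac{\beta\operatorname{Tr}[MP(I+SP)^{-2}]}{\beta n+\operatorname{Tr}[SP(I+SP)^{-2}]} .$$
By Theorem 1, the gap is $(1-\beta^{-2})\beta'+O(n^{-1/2})$. ∎

**Corollary 2.** Put $\nu=q/r$, $b=\bar za^2$, $\sigma=\bar z\bar\eta\nu$ and $D=\sqrt{(1+b+\sigma)^2-4b}$. The solutions of (7) are
$$\bar P=rpI,\qquad \bar U=\frac{p}{r\sigma}I,\qquad p=\frac{b+\sigma-1+D}2 .$$
Using $\sigma+p^2=pD$, we find
$$\frac{d_{\rm new}}d=\frac\sigma D,\qquad \frac{d_{\rm old}}d=\frac12+\frac{b-1-\sigma}{2D}.$$

The equation $\bar\eta(1-\bar\beta)=d_{\rm new}/n$ becomes $1/\bar z=1/\rho+\gamma\nu/D$. We use it to regard $\bar z$, $b$ and $\sigma=\sqrt{D^2+4b}-1-b$ as functions of $D$. Then $\bar z$ is increasing and equals $1$ at $D_1$.

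It remains to find a zero of
$$\phi(D)=\frac{\sigma}{\bar z\nu}-1+\gamma\Big(\frac12+\frac{b-1-\sigma}{2D}\Big)$$
in the open set $\mathcal I=\{D:\sigma>0\}=\{D:D>|1-b|\}$. Any such zero gives $\bar\beta=\bar z/\rho\in(0,1)$ and $\bar\eta=\sigma/(\bar z\nu)\in(0,1]$.

The set $\mathcal I$ excludes small $D$ and contains all large $D$, and $\phi\to\infty$ as $D\to\infty$. Since $D+b$ is increasing, the only boundary point with $b<1$ is $\inf\mathcal I$, where $\phi=-1$. At every other boundary point, $\phi=\gamma-1$. If $D_1\in\mathcal I$, then $\phi(D_1)<0$ is exactly (9).

Suppose first that $\gamma<1$, so that $\phi$ is negative at all boundary points. If $D_1\notin\mathcal I$ or $\phi(D_1)<0$, the unbounded component of $\mathcal I$ contains a zero larger than $D_1$. If $D_1\in\mathcal I$ and $\phi(D_1)>0$, there is a zero between $D_1$ and the left end of its component.

Suppose next that $\gamma>1$ and $a\le1$. Along the first component of $\mathcal I$, the function $\phi$ goes from $-1$ to a positive value. Since $b(D_1)=a^2\le1$, the point $D_1$ lies in that component or to its left. The intermediate value theorem gives the same conclusions.

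In both cases a zero above $D_1$ has $\bar z>1$, and a zero below $D_1$ has $\bar z<1$. The asymptotic formula in Remark 1 follows by inserting $\sigma_1\sim D_1^2/4$ into (9) with $a=1$. ∎
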